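# A note on density estimation at a parametric rate when the spectrum is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities whose characteristic function vanishes outside an unknown subset of $[-D,D]$ of measure at most $s$. Let $n$ be the sample size and $L=\log(D/s)$. When $L$ and $n/L$ both tend to infinity, we show that the minimax mean integrated squared error is asymptotic to $\kappa sL/(2\pi n)$. Here $\kappa$ is the best constant in an inequality of Nikolskii type, and $0.359<\kappa\le 2/e$. Nothing is assumed about the shape of the set or the tails of the density. In the same regime, hard thresholding of the empirical characteristic function at the best constant level gives 1 in place of $\kappa$. We also show that, for a nondecreasing weight $w\ge1$, a single estimator attains the rate $n^{-1}$ at every density whose spectrum has finite $w$-measure if and only if $w$ grows at least logarithmically.

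*AMS Subject Class.:* Primary 62G07. Secondary 62C20, 42A38.

*Short running title:* Density estimation with unknown spectrum

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the real line, and let $\varphi_n(t)=n^{-1}\sum_j e^{itX_j}$. For $g\in L_1$ write $\varphi_g(t)=\int e^{itx}g(x)dx$, and call $\Omega_g=\{t:\varphi_g(t)\ne0\}$ the spectrum of $g$. An estimator $\hat f_n$ will be judged by
$$\mathrm{MISE}_f(\hat f_n)=E_f\int(\hat f_n-f)^2 .$$
If $\Omega_f$ is known and has finite Lebesgue measure $|\Omega_f|$, Fourier inversion of $\varphi_nI_{\Omega_f}$ gives an unbiased estimator with MISE at most $|\Omega_f|/(2\pi n)$.

Our aim is to find how much of this parametric behaviour remains when the spectrum is unknown. Watson and Leadbetter (1963) proved that kernel estimators cannot improve on the rate $n^{-1}$, and Davis (1977) tied that rate to bounded spectra. Under a mild condition on the kernel, Chacón, Montanero and Nogales (2007) showed that the rate is reached exactly when a superkernel is applied to a density with bounded spectrum. Their bound for $n\,\mathrm{MISE}$ is proportional to $D_f=\sup\Omega_f$, and equals $D_f/\pi$ in the limiting case of the sinc kernel.

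Over all densities with $D_f\le D$, the minimax risk is indeed asymptotic to $D/(\pi n)$ (Ibragimov and Khasminskii, 1982). Efromovich (2008) attains it without knowing $D$, up to a factor that tends to one as $D$ grows. Politis (2003) selects a bandwidth by thresholding $\varphi_n$. Ammous, Dedecker and Duval (2023) threshold each frequency separately and obtain oracle inequalities with a loss of order $\log n$. Unknown spectral bands have also been studied for the recovery of deterministic signals (Mishali and Eldar, 2009; Cai et al., 2026). As far as we know, neither the order nor the constant of the minimax MISE has been found for a spectrum that is an unknown set of small measure.

We obtain both in Theorem 1, which says how far the bound $D_f/\pi$ can be lowered for such spectra. Theorem 2 shows that thresholding misses the constant. Theorem 3 says, on the scale of weighted measures, how far boundedness of the spectrum can be relaxed without losing the rate $n^{-1}$.

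## 2 Main results

Let $\mathcal F(s,D)$ be the class of all densities with $|\Omega_f|\le s$ and $\Omega_f\subset[-D,D]$, and put
$$\mathcal M_n(s,D)=\inf_{\hat f_n}\sup_{f\in\mathcal F(s,D)}\mathrm{MISE}_f(\hat f_n).$$
The infimum is over all estimators, which may depend on $s$ and $D$. We let $s$ and $D$ vary with $n$ in any way such that
$$L=\log(D/s)\to\infty,\qquad n/L\to\infty. \tag{1}$$

The risk is governed by the constant
$$\kappa=\sup\frac{\int|\varphi_g|^2}{|\Omega_g|\,\|g\|_1^2},$$
where $g$ runs over the nonzero complex functions in $L_1$ with $|\Omega_g|<\infty$. This is the best constant in Nikolskii's inequality between $L_1$ and $L_2$ when the spectrum may be any set of finite measure. We will see that $0.359<\kappa\le2/e$.

**Theorem 1.** *Under (1),*
$$\mathcal M_n(s,D)=(\kappa+o(1))\,\frac{s\log(D/s)}{2\pi n}.$$

Thus the bound $s/(2\pi n)$, available when the spectrum is known, must be multiplied by $\kappa\log(D/s)$.

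The logarithm is familiar from the estimation of a sparse normal mean, where thresholding attains the minimax constant (Donoho et al., 1992). One might expect the same here of
$$\tilde f_{n,\lambda}(x)=\frac1{2\pi}\int_{-D}^De^{-itx}\varphi_n(t)I\{|\varphi_n(t)|>\lambda\}\,dt .$$
The next result shows that its maximal risk is too large by the factor $1/\kappa\ge e/2$.

**Theorem 2.** *Under (1),*
$$\inf_{\lambda\ge0}\sup_{f\in\mathcal F(s,D)}\mathrm{MISE}_f(\tilde f_{n,\lambda})=(1+o(1))\,\frac{s\log(D/s)}{2\pi n}.$$

The reason is that the errors of $\varphi_n$ at different frequencies are correlated. Hall and Jin (2010) showed that correlation helps in detecting sparse signals. In our problem the correlation is determined by the unknown $f$, and it may involve arbitrarily many scales. We therefore let the data choose which frequencies are examined together.

Take $N$ with $P(N=j)=2^{-j}$ for $j\ge1$, fair signs $\sigma_i$ and a standard Cauchy variable $Z$, all independent of each other and of the observations. Define
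$$Y=\sum_{i=1}^N\sigma_iX_i,\qquad V=Z/|Y|, \tag{2}$$
and let $V_1,V_2,\dots$ be independent copies of $V$. Let $\Gamma$ be the group of finitely supported integer sequences. Let $\Gamma_m$ consist of those $\gamma$ with $|\gamma_j|\le m$ for $j\le m$ and $\gamma_j=0$ for $j>m$. For a function $\theta$ write
$$v(\gamma)=\sum_j\gamma_jV_j,\qquad \theta[t]=\big(\theta(t+v(\gamma))\big)_{\gamma\in\Gamma_m}.$$

Our estimator has parameters $\varepsilon$, $m$ and $n_0$. It spends $n_0$ observations on generating $V_1,\dots,V_m$, and sets these to zero if the observations do not suffice. From the rest of the sample it computes $\varphi_n$ and the matrix $\hat\Sigma=(\varphi_n(v(\gamma)-v(\gamma')))_{\gamma,\gamma'\in\Gamma_m}$. It then takes
$$\begin{aligned}
\hat\Omega&=\Big\{|t|\le D:\ \varphi_n[t]^*\big(\hat\Sigma+\tfrac2m I\big)^{-1}\varphi_n[t]>(1+\varepsilon)^2L/n\Big\},\\
\hat f_n(x)&=\mathrm{Re}\,\frac1{2\pi}\int_{\hat\Omega}e^{-itx}\varphi_n(t)\,dt .
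\end{aligned}\tag{3}$$

**Remark 1.** With $m$ and $n_0$ depending only on $\varepsilon$, the estimator (3) attains the constant $\kappa+O(\varepsilon)$ uniformly over $\mathcal F(s,D)$. The integer $m$ comes from a compactness argument, so we obtain no rate for the $o(1)$ term in Theorem 1. Nor do we determine the numerical value of $\kappa$.

We turn to unbounded spectra. For a nondecreasing $w:[0,\infty)\to[1,\infty)$, let $\mathcal F_w$ be the class of densities with $\int_{\Omega_f}w(|t|)dt<\infty$. Each of them could be estimated at the parametric rate if its spectrum were known.

**Theorem 3.** *For such a weight $w$, conditions i) and ii) are equivalent:*

*i) $\liminf_{t\to\infty}w(t)/\log t>0$.*

*ii) There is a sequence of estimators with $\mathrm{MISE}_f(\hat f_n)=O(n^{-1})$ for each $f\in\mathcal F_w$.*

**Remark 2.** No uniformity is required in ii). Hence, if i) fails, every estimator misses the parametric rate at some fixed density of the class.

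When $w$ is logarithmic, the class already goes beyond Davis's. Let
$$p_a(x)=\frac{1-\cos ax}{\pi ax^2},\qquad \varphi_{p_a}(t)=(1-|t|/a)_+,$$
be the Fejér–de la Vallée-Poussin densities. Then $\sum_{k\ge1}2^{-k}p_{2^{-k}}(x)(1+\cos2kx)$ belongs to $\mathcal F_w$ and has unbounded spectrum.

## 3 A numerical illustration

A calculation with two frequencies shows where the gain over thresholding comes from. Under $p_1$, the values of $\varphi_n$ at two high frequencies a distance $1/2$ apart have a correlation matrix $\Sigma$ with off-diagonal entry $1/2$. A flat piece of spectrum of height $\tau$ gives the vector $y=(\tau,\tau)$, for which $y^*\Sigma^{-1}y=4\tau^2/3$. A triangular peak shaped like $\varphi_{p_1}$ gives $y=(\tau,\tau/2)$, for which $y^*\Sigma^{-1}y=\tau^2$.

So the flat piece, which is the worst case for thresholding, is easier to see than its height suggests. The triangle gains nothing from the second frequency, but its mean square is only $\tau^2/3$. The constant $\kappa$ describes the worst compromise between the two effects.

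The triangle shows that $\kappa\ge1/3$. A slightly better profile is $\varphi_g(t)=\cos(\pi t/2)I_{[-1,1]}(t)$, which has mean square $1/2$ and
$$g(x)=\frac{\cos x}{2\pi}\Big(\frac1{\pi/2-x}+\frac1{\pi/2+x}\Big).$$
The regions $|x|<\pi/2$ and $|x|>\pi/2$ each contribute $\mathrm{Si}(\pi)/\pi$ to $\|g\|_1$, where $\mathrm{Si}(\pi)=\int_0^\pi x^{-1}\sin x\,dx=1.8519\ldots$ Therefore
$$\kappa\ge\frac{\pi^2}{8\,\mathrm{Si}(\pi)^2}=0.3597\ldots$$
Together with Lemma 1 below, this places the loss factor of thresholding between 1.35 and 2.79.

## 4 Proofs

We need three lemmas. The third is the main step, and it localizes the inequality that defines $\kappa$.

**Lemma 1.** *We have $\kappa\le2/e$. Moreover, if $\theta$ is the Fourier transform of a complex measure of total variation at most 1, then $\int|\theta|^2\le\kappa|\{\theta\ne0\}|$.*

*Proof.* Let $0<a<1$, $1/p=(1+a)/2$, $1/q=(1-a)/2$ and $\sigma=|\Omega_g|/(2\pi)$. Beckner's (1975) inequality states that $\|\varphi_g(2\pi\,\cdot)\|_q^2\le p^{1/p}q^{-1/q}\|g\|_p^2$. Plancherel's identity and two uses of Hölder's inequality give
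$$\|g\|_2^2\le\sigma^a\|\varphi_g(2\pi\,\cdot)\|_q^2\le\sigma^ap^{1/p}q^{-1/q}\|g\|_1^{2a}\|g\|_2^{2-2a}.$$
Hence $\kappa\le(p^{1/p}q^{-1/q})^{1/a}$, which tends to $2/e$ as $a\to0$.

For the second claim we may assume $|\{\theta\neq0\}|<\infty$. Then $\theta\in L_1$, so the measure has a density and the definition of $\kappa$ applies. ∎

Let $\mathcal P$ be the countable family of polynomials $\Psi$ in the real and imaginary parts of finitely many complex variables, with rational coefficients and $\Psi(0)=0$. The next lemma is an intermediate value theorem in probability, uniform in $f$. Intermediate value principles for functions of small Wiener norm appear in Green and Konyagin (2009), and the second half of the proof uses a regularity decomposition of the kind usual in that subject.

**Lemma 2.** *For each $\Psi\in\mathcal P$ there is $b(\Psi)>0$ with the following property. Let $f$ be any density, let $t_1,\dots,t_l$ be real, and put*
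$$F(u)=\Psi\big(\varphi_f(u+t_1),\dots,\varphi_f(u+t_l)\big).$$
*If $F(0)\ge3/4$, then the variable $V$ in (2) satisfies $P\{1/4\le F(V)\le3/4\}\ge b(\Psi)$.*

*Proof.* Expand $\Psi$ in the complex variables and their conjugates. A monomial of degree $d\ge1$ becomes the expectation of $\exp(iu\sum_{i\le d}\pm X_i)$ times a unimodular factor not depending on $u$. The corresponding choice of $N$ and of the signs has probability $4^{-d}$. Hence
$$F(u)=E[We^{iuY}],\qquad |W|\le C,$$
where $C\ge1$ depends only on $\Psi$. Put $\delta=1/(100C)$.

We first find a suitable scale. Let
$$\bar F(r)=\int_0^1F(rz)dz=E[Wk(rY)],\qquad k(y)=\int_0^1e^{iyz}dz .$$
We have $|k(y)|\le\min(1,2/|y|)$ and $|k(y)-1|\le|y|/2$. The function $\bar F$ is continuous, $\bar F(0)\ge3/4$ and $\bar F(\infty)=0$. Thus $\bar F(r_0)=1/2$ for some $r_0>0$, and
$$1/4\le C\big(\delta+2P\{r_0|Y|\ge\delta\}\big).$$
This probability therefore exceeds $\delta$. Since $Y$ has a density, there is an interval $\mathcal I=[\delta/r_0,y_1]$ with $P\{|Y|\in\mathcal I\}=\delta$.

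For $y\in\mathcal I$ put $r=\min\{r_0,1/(\delta y)\}$, so that $\delta\le ry\le1/\delta$. Whenever $|Y|\notin\mathcal I$ we have $|k(rY)-k(r_0Y)|\le4\delta$. Consequently
$$|\bar F(r)-1/2|\le6C\delta=0.06 .$$
Given $|Y|=y$, the density of $V/r$ is at least $\delta/(2\pi)$ on $[0,1]$. It is therefore enough to show that $\psi(z)=F(rz)$ lies within $6C\delta$ of its mean $\bar F(r)$ on a subset of $[0,1]$ whose measure is bounded below in terms of $C$.

The function $\psi$ is the transform of a measure of total variation at most $C$. Split this measure among cells $[x_j,x_j+1)$, with distinct integers $x_j$, ordered so that the variations satisfy $a_1\ge a_2\ge\cdots$. This gives
$$\psi=\sum_j\psi_j,\qquad \psi_j(z)=e^{izx_j}\sum_{d\ge0}\frac{(iz)^d}{d!}c_{jd},\qquad |c_{jd}|\le a_j .$$
By orthogonality on $[0,2\pi]$,
$$\int_0^1\Big|\sum_{j>J}\psi_j\Big|^2\le2\pi e^2\sum_{j>J}a_j^2\le47C^2/J. \tag{4}$$
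By the pigeonhole principle, the symmetric set
$$B_J=\{|u|\le\delta:\ |e^{iux_j}-1|\le\delta\text{ for all }j\le J\}$$
has measure at least $b_J=\delta\lceil2\pi/\delta\rceil^{-J}$.

Let $J_1=1$, and let $J_{i+1}$ be the least integer above $J_i$ with $47/(\delta^2J_{i+1})\le b_{J_i}/4$. For some $i\le\lceil1/\delta\rceil$ we have $\sum_{J_i<j\le J_{i+1}}a_j\le C\delta$. Put $J=J_i$, which is bounded in terms of $C$, and $\tilde\psi=\mathrm{Re}\sum_{j\le J}\psi_j$. By (4) applied at $J_{i+1}$, the means of $\psi$ and $\tilde\psi$ over $[0,1]$ differ by at most $2C\delta$. Also, $|\psi-\tilde\psi|\le2C\delta$ on $[0,1]$ outside a set of measure at most $b_J/4$.

The continuous function $\tilde\psi$ equals its mean at some $z_0\in[0,1]$, and it stays within $2C\delta$ of that value on $z_0+B_J$. At least half of $z_0+B_J$ lies in $[0,1]$. So $|\psi-\bar F(r)|\le6C\delta$ on a set of measure at least $b_J/4$. ∎

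For $y\in\mathbb C^{\Gamma_m}$ define
$$\Sigma=\big(\varphi_f(v(\gamma)-v(\gamma'))\big)_{\gamma,\gamma'\in\Gamma_m},\qquad \|y\|_f^2=y^*\big(\Sigma+\tfrac3mI\big)^{-1}y .$$
Then $\|y\|_f\le1$ if and only if, for all complex $(c_\gamma)$,
$$\Big|\sum c_\gamma y(\gamma)\Big|^2\le\sum c_\gamma\bar c_{\gamma'}\varphi_f(v(\gamma-\gamma'))+\frac3m\sum|c_\gamma|^2. \tag{5}$$
In particular, $|y(\gamma)|\le2\|y\|_f$ for every $y$.

**Lemma 3.** *For each $\varepsilon>0$ there is an $m$ such that, for every density $f$ and every continuous $\theta:\mathbb R\to\mathbb C$,*
$$E\int|\theta(t)|^2I\{\|\theta[t]\|_f\le1\}\,dt\le(\kappa+5\varepsilon)\,|\{\theta\ne0\}|,$$
*where the expectation is over $V_1,\dots,V_m$.*

*Proof.* We argue by contradiction and pass to an invariant measure, in the manner of Furstenberg's correspondence principle.

*Step 1: good sequences.* Enumerate the pairs $(\Psi,\beta)$, where $\Psi\in\mathcal P$ has $l$ complex arguments and $\beta\in\Gamma^l$. For the $i$-th pair, let $F$ be as in Lemma 2 with shifts $v(\beta_1),\dots,v(\beta_l)$. These shifts involve finitely many of the $V_j$, and the later $V_j$ are independent of them. So there is an integer $j_i$, not depending on $f$, such that with probability at least $1-\varepsilon2^{-i}$,
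$$F(0)<3/4\quad\text{or}\quad F(V_j)\in[1/4,3/4]\text{ for some }j\le j_i .$$
Call $(V_j)$ good for $f$ if this holds for every $i$. A sequence is good with probability at least $1-\varepsilon$, and the integral in the lemma never exceeds $4|\{\theta\neq0\}|$. It thus suffices to find an $m$ for which the integral is at most $(\kappa+\varepsilon)|\{\theta\ne0\}|$ for all $f$, all good sequences and all $\theta$.

Suppose there is none. For each $m$ choose a counterexample $f_m,v_m,\theta_m$, and put $s_m=|\{\theta_m\ne0\}|\in(0,\infty)$. Along a subsequence, $\varphi_{f_m}(v_m(\gamma))\to\rho(\gamma)$ for all $\gamma\in\Gamma$. Since the $j_i$ do not depend on $m$, the limit has the following property.

(P) If a function $\gamma\mapsto\Psi(\rho(\gamma+\beta_1),\dots,\rho(\gamma+\beta_l))$, with $\Psi\in\mathcal P$, exceeds $3/4$ at $\gamma=0$, then it takes a value in $[1/4,3/4]$.

The function $\rho$ is positive definite and $\rho(0)=1$. Hence $\rho(\gamma)=\langle U_\gamma e_0,e_0\rangle$ for a unitary representation $U$ of $\Gamma$ on a separable Hilbert space, with a cyclic unit vector $e_0$.

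*Step 2: a limiting measure.* Let $\hat{\mathbb C}$ be the Riemann sphere, and consider the locally compact space $\mathcal Y=\hat{\mathbb C}^\Gamma\setminus\{0\}$. Let $\mu_m$ be the image of $dt/s_m$ under $t\mapsto(\theta_m(t+v_m(\gamma)))_{\gamma\in\Gamma}$, restricted to $\mathcal Y$. This measure is shift invariant and gives mass 1 to each open set $\{y(\gamma)\ne0\}$. These sets cover $\mathcal Y$. So along a further subsequence $\mu_m$ converges vaguely to a shift invariant Radon measure $\mu$ with $\mu\{y(0)\ne0\}\le1$.

Let $\mathcal B_m\subset\hat{\mathbb C}^\Gamma$ consist of the $y$ that are finite on $\Gamma_m$ and satisfy (5) for $f_m,v_m$. By assumption, $\int_{\mathcal B_m}|y(0)|^2d\mu_m>\kappa+\varepsilon$. Let $\mathcal C_k$ be the closure of the union of the $\mathcal B_m$ with $m\ge k$ in the subsequence. Passing to the limit in (5) shows that $\bigcap_k\mathcal C_k$ is contained in
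$$\mathcal B=\Big\{y\in\mathbb C^\Gamma:\ \Big|\sum c_\gamma y(\gamma)\Big|\le\Big\|\sum c_\gamma U_\gamma e_0\Big\|\text{ for all finitely supported }c\Big\}.$$
For $\eta>0$, the function $|y(0)|^2I\{y\in\mathcal C_k,\ |y(0)|\ge\eta\}$ is bounded by 4 and upper semicontinuous, with compact support in $\mathcal Y$. Vague convergence gives $\kappa+\varepsilon\le\eta^2+\int_{\mathcal C_k}|y(0)|^2d\mu$. Letting $\eta\to0$ and $k\to\infty$, we get
$$\int_{\mathcal B}|y(0)|^2d\mu\ge\kappa+\varepsilon .$$

By the Riesz representation theorem, $y(\gamma)=\langle U_\gamma e_0,h\rangle$ defines a Borel isomorphism between $\mathcal B$ and the unit ball $\{\|h\|\le1\}$. We may therefore regard the restriction of $\mu$ to $\mathcal B$ as a $U$-invariant measure on the unit ball minus the origin. This punctured ball is covered by the translates of the open set $A=\{h:\langle e_0,h\rangle\ne0\}$, and $\mu(A)\le1$. We will reach a contradiction by proving
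$$\int|\langle e_0,h\rangle|^2d\mu(h)\le\kappa\,\mu(A). \tag{6}$$

*Step 3: reduction to a group.* Let $O(h)$ be the norm closure of $\{U_\gamma h:\gamma\in\Gamma\}$. Because the action is isometric, these sets form a partition. They are the fibres of the continuous map $h\mapsto(\mathrm{dist}(h_i,O(h)))_{i\ge1}$, where $(h_i)$ is a dense sequence. Disintegrate the $\sigma$-finite measure $\mu$ along this map. By uniqueness of the disintegration and countability of $\Gamma$, almost every component is invariant. Almost every component is also finite on $A$. So it is enough to prove (6) for a nonzero invariant measure $\mu$ with $\mu(A)<\infty$, carried by a single set $G=O(h)$.

The rule $U_\gamma h\oplus U_{\gamma'}h=U_{\gamma+\gamma'}h$ extends by uniform continuity. It makes $G$ a complete separable abelian group, with identity $h$ and an invariant metric. On the closed linear span of $G$, the representation $U$ extends to a strongly continuous unitary representation of $G$, with $U_gg'=g\oplus g'$.

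We now use the argument behind Weil's converse to Haar's theorem. Every ball in $G$ has positive measure, because its translates by $\Gamma$ cover $G$. Some ball about $h$, of radius $2r$ say, has finite measure. It cannot contain infinitely many disjoint balls of equal radius centred at points $U_\gamma h$, since these have equal measure. Hence the ball of radius $r$ is totally bounded, and $G$ is locally compact. The measure $\mu$ is locally finite and invariant under a dense subgroup, so it is a Haar measure.

Every locally compact abelian group is isomorphic to $\mathbb R^d\times G_0$, where $G_0$ has a compact open subgroup (Hewitt and Ross, 1963, Theorem 24.30). Suppose $d\ge1$, and write $G=\mathbb R\times G_1$. By Stone's theorem, the restriction of $g\mapsto\langle e_0,g\rangle$ to each line $\mathbb R\times\{g_1\}$ is the transform of a measure of total variation at most $\|e_0\|\,\|h\|\le1$. Lemma 1 on each line and Fubini's theorem give (6).

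*Step 4: the case $d=0$ does not occur.* Suppose $H$ is a compact open subgroup of $G$, and put $a=\|h\|^2$. All points of $G$ have the same norm, and $H$ is at positive distance from $G\setminus H$. So there is $c\in(0,a/5)$ such that
$$\mathrm{Re}\langle g,g'\rangle\le a-5c\qquad\text{for }g\in G\setminus H,\ g'\in H.$$
By compactness, there are finitely many points $U_{\gamma_i}h\in H$ such that $\max_i\mathrm{Re}\langle g,U_{\gamma_i}h\rangle\ge a-c$ for all $g\in H$.

Approximate $h$ by a finite linear combination of vectors $U_\beta e_0$. Then each $\langle U_\gamma h,U_{\gamma_i}h\rangle$ is within $c$, uniformly in $\gamma$, of a linear form $\ell_i$ evaluated at
$$z(\gamma)=(\rho(\gamma+\beta_1),\dots,\rho(\gamma+\beta_l)),$$
for suitable $\beta_1,\dots,\beta_l$. The continuous function $\max_i\mathrm{Re}\,\ell_i$ is at least $a-2c$ at $z(\gamma)$ when $U_\gamma h\in H$. It is at most $a-4c$ at every other $z(\gamma)$, and at $z=0$.

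Compose this function with a continuous function equal to 0 on $(-\infty,a-4c]$ and to 1 on $[a-2c,\infty)$. The result vanishes at the origin, so it can be approximated within $1/5$ on the closed unit polydisc by some $\Psi\in\mathcal P$. Then $\Psi(z(0))\ge4/5$, while $\Psi(z(\gamma))$ is always within $1/5$ of 0 or 1. This contradicts (P). ∎

*Proof of Theorem 1, upper bound.* Fix $\varepsilon\in(0,1)$ and take $m$ from Lemma 3. Choose $n_0$ so that generating $V_1,\dots,V_m$ needs more than $n_0$ observations with probability at most $\varepsilon$. For the frequencies actually used in (3), Lemma 3 then holds with $\kappa+9\varepsilon$. Since $n_0$ is fixed, we may write $n$ for the size of the remaining sample. Below, $C$ denotes constants that depend only on $\varepsilon$, and we condition on the $V_j$ except when applying Lemma 3.

Put $\xi=\varphi_n-\varphi_f$ and $\lambda=(1+\varepsilon)\sqrt{L/n}$, and define
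$$\|y\|_n^2=y^*\big(\hat\Sigma+\tfrac2mI\big)^{-1}y,\qquad\|y\|_+^2=y^*\big(\Sigma+\tfrac1mI\big)^{-1}y .$$
By Hoeffding's inequality, the event $\mathcal E=\{\|\hat\Sigma-\Sigma\|_{\rm op}\le1/m\}$ fails with probability at most $Ce^{-n/C}$. On $\mathcal E$ we have $\|y\|_f\le\|y\|_n\le\|y\|_+$. By Plancherel's identity,
$$2\pi\int(\hat f_n-f)^2\le\int_{\Omega_f\setminus\hat\Omega}|\varphi_f|^2+\int_{\hat\Omega}|\xi|^2. \tag{7}$$

Consider the first term. On $\mathcal E$, each $t\in\Omega_f\setminus\hat\Omega$ satisfies $\|\varphi_f[t]\|_f\le\lambda+\|\xi[t]\|_f$. Hence
$$\|\varphi_f[t]\|_f\le(1+\varepsilon)\lambda\qquad\text{or}\qquad|\varphi_f(t)|\le2(1+1/\varepsilon)\|\xi[t]\|_f .$$
For frequencies of the first kind, apply Lemma 3 to $\theta=\varphi_f/((1+\varepsilon)\lambda)$. For the others, use $E\|\xi[t]\|_f^2\le C/n$. Off $\mathcal E$ the term is at most $s$. Its expectation is therefore at most
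$$(\kappa+9\varepsilon)(1+\varepsilon)^4sL/n+Cs/n .$$

For the second term, let $T$ be the set of $t$ such that $t+v(\gamma)$ or $2t+v(\gamma)+v(\gamma')$ belongs to $\Omega_f$ for some $\gamma,\gamma'\in\Gamma_m$. Then $|T|\le Cs$, so $T$ contributes at most $Cs/n$ in expectation.

If $t\notin T$, then $\varphi_n[t]$ is the average of $n$ independent copies of $\zeta=(e^{i(t+v(\gamma))X})_\gamma$, and
$$E\zeta=0,\qquad E\zeta\zeta^*=\Sigma,\qquad E\zeta\zeta^{\mathsf T}=0 .$$
For any vector $a$ with $a^*(\Sigma+I/m)a=1$, the variable $\mathrm{Re}\,a^*\zeta$ is thus centred, is bounded by $C$, and has variance at most $1/2$. A net of at most $C$ such vectors gives $\|y\|_+\le(1+\varepsilon)^{1/3}\max_a\mathrm{Re}\,a^*y$ for all $y$. By Bernstein's inequality and (1), for large $n$,
$$P(t\in\hat\Omega)\le C\exp\Big\{-\frac{(1+\varepsilon)^{4/3}L}{1+C\sqrt{L/n}}\Big\}+Ce^{-n/C}\le Ce^{-(1+\varepsilon)L}.$$
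Every moment of $\sqrt n\,|\xi(t)|$ is bounded uniformly in $n$, $t$ and $f$. Hölder's inequality therefore gives
$$E\big[|\xi(t)|^2I\{t\in\hat\Omega\}\big]\le Ce^{-L}/n .$$
Since $De^{-L}=s$, the integral of this bound over $[-D,D]$ is at most $Cs/n$.

Inserting these estimates in (7), we obtain
$$\sup_{f\in\mathcal F(s,D)}\frac{2\pi n}{sL}\,\mathrm{MISE}_f(\hat f_n)\le(\kappa+9\varepsilon)(1+\varepsilon)^4+C/L .$$
Averaging $\hat f_n$ over the auxiliary randomization does not increase the risk. As $\varepsilon$ is arbitrary, the upper bound follows. ∎

*Proof of Theorem 1, lower bound.* Fix $\varepsilon\in(0,1/5)$. Choose $g$ with bounded spectrum such that
$$\|g\|_1=1,\qquad\int|\varphi_g|^2\ge(1-\varepsilon)\kappa|\Omega_g| .$$
This is possible because $g*p_a\to g$ in $L_2$ as $a\to\infty$, while convolution with $p_a$ increases neither the spectrum nor the $L_1$ norm.

We first construct a band-limited density close to $|g|$. The density $q(x)=\{p_1(x)+p_1(x-\pi)\}/2$ has spectrum in $[-1,1]$ and is bounded below by a positive multiple of $(1+x^2)^{-1}$. Let $K$ be a trapezoidal superkernel with $\varphi_K=1$ on $\Omega_g$. Then $g=g*K$ and $|K|\le Cq$, so $|g|\le C|g|*q$. Put
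$$f_0=|g|*\{(1-\varepsilon)p_a+\varepsilon q\}.$$
We have $|g|\le(C/\varepsilon)f_0$, and $|g|*p_a\to|g|$ pointwise. By dominated convergence, we may fix $a\ge1$ so large that
$$\int|g|^2/f_0\le1+2\varepsilon,\qquad\Omega_g\cup\Omega_{f_0}\subset(-a,a).$$

Choose an integer $k$ with $k|\Omega_g|\ge a/\varepsilon$. Rescaling shows that $\mathcal M_n(cs,cD)=c\mathcal M_n(s,D)$. We may therefore assume that $s=2a+2k|\Omega_g|$ is fixed and $D\to\infty$.

Among the multiples of $2a$ in $[D/2,D-a]$, take $k$ disjoint sets $\mathcal W_1,\dots,\mathcal W_k$ of a common size $Q$, with $\log Q=L+O(1)$. For such frequencies $\omega$, the functions $u_\omega(x)=2\,\mathrm{Re}\{g(x)e^{-i\omega x}\}$ are orthogonal, integrate to zero, and have squared norm $\pi^{-1}\int|\varphi_g|^2$. By the Riemann–Lebesgue lemma,
$$\int u_\omega^2/f_0\le2(1+2\varepsilon)+o(1)$$
uniformly in $\omega$.

We use the block prior familiar from sparse normal means. Draw $\omega_j$ uniformly from $\mathcal W_j$, independently for $j=1,\dots,k$, and set
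$$f=f_0+\tau\sum_{j=1}^ku_{\omega_j},\qquad\tau^2=(1-5\varepsilon)L/n .$$
Since $\tau\to0$ and $f=f_0(1+O(\tau))$ uniformly, $f$ is a density in $\mathcal F(s,D)$ for large $n$.

Fix $j$ and condition on the other frequencies. Put $f_*=f-\tau u_{\omega_j}$. For $\omega\in\mathcal W_j$, let $\Lambda_\omega$ be the likelihood ratio of the sample for $f_*+\tau u_\omega$ against $f_*$, and write $y=\tau u_\omega/f_*=O(\tau)$. Under $f_*+\tau u_\omega$, the variable $\log\Lambda_\omega$ has variance $O(L)$. For large $n$ its mean is
$$n\int(1+y)\log(1+y)f_*=n\big(\tfrac12+O(\tau)\big)\int y^2f_*\le(1+3\varepsilon)n\tau^2\le(1-2\varepsilon)L .$$
By Chebyshev's inequality, $P_\omega(\Lambda_\omega>Q^{1-\varepsilon})\to0$ uniformly.

The posterior probabilities are $\pi_\omega=\Lambda_\omega/\sum_{\omega'}\Lambda_{\omega'}$. Splitting according to whether $\Lambda_\omega>Q^{1-\varepsilon}$, we find
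$$E\sum_\omega\pi_\omega^2=E\pi_{\omega_j}=\frac1Q\sum_\omega E_{f_*}[\Lambda_\omega\pi_\omega]\le o(1)+Q^{-\varepsilon}\to0 .$$
The posterior variance of $\tau u_{\omega_j}$ in $L_2$ equals $\tau^2\|u_\omega\|_2^2(1-\sum\pi_\omega^2)$. The $k$ blocks span orthogonal subspaces, and revealing the other frequencies can only lower the Bayes risk in each of them. Hence
$$2\pi\mathcal M_n(s,D)\ge(1-o(1))\,2k\tau^2\int|\varphi_g|^2\ge(1-o(1))\frac{(1-\varepsilon)(1-5\varepsilon)}{1+\varepsilon}\,\frac{\kappa sL}n .$$
Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 2.* For the upper bound, repeat the analysis of (7) with $\Gamma_m$ replaced by $\{0\}$ and all three norms replaced by the modulus. In place of Lemma 3, use the trivial bound $\int|\theta|^2I\{|\theta|\le1\}\le|\{\theta\ne0\}|$.

For the lower bound, fix $\varepsilon\in(0,1/2)$ and $k\ge1/\varepsilon$, and rescale so that $s=4k+6$. Let $q$ be the density in the previous proof.

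Suppose first that $\lambda^2\ge(1-\varepsilon)L/n$. Let $\varphi_K$ be the trapezoid equal to 1 on $[-k,k]$ and to 0 outside $[-k-1,k+1]$. Put
$$f(x)=q(x)+2\tau K(x)\cos(Dx/2),\qquad\tau^2=(1-2\varepsilon)L/n .$$
Since $|K|\le Cq$, this belongs to $\mathcal F(s,D)$ for large $n$. We have $\varphi_f=\tau$ on a set of measure $4k$, and there $P(|\varphi_n(t)|>\lambda)=O(1/L)$ by Chebyshev's inequality. Hence
$$2\pi\,\mathrm{MISE}_f(\tilde f_{n,\lambda})\ge(1-o(1))\,4k\tau^2\ge(1-o(1))(1-2\varepsilon)^2sL/n .$$

Suppose instead that $\lambda^2<(1-\varepsilon)L/n$, and take $f=q$. For $t>1$ the variable $e^{itX}$ is uniform on the circle, because $\varphi_q(jt)=0$ for all integers $j\neq0$. Under (1), Cramér's moderate deviation theorem gives
$$P\big\{\mathrm{Re}\,\varphi_n(t)>\sqrt{(1-\varepsilon)L/n}\big\}=e^{-(1-\varepsilon+o(1))L}.$$
Integrating over $1<t<D$ shows that the MISE is at least $e^{(\varepsilon+o(1))L}sL/n$.

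Both bounds are uniform in $\lambda$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 3.* Assume i). Invert $\varphi_n(t)I\{|\varphi_n(t)|>\lambda(t)\}$ with $\lambda(t)^2=16\log(2+|t|)/n$. This is the threshold of Ammous, Dedecker and Duval (2023, Remark 2.1), with $n$ removed from the logarithm.

On $\Omega_f$, the error at frequency $t$ is at most $|\xi(t)|+\lambda(t)$. Off $\Omega_f$, Hoeffding's inequality gives $P(|\xi(t)|>\lambda(t))\le4(2+|t|)^{-4}$. By the Cauchy–Schwarz inequality, the mean squared error there is at most $Cn^{-1}(2+|t|)^{-2}$. Thus
$$\mathrm{MISE}_f\le\frac Cn\Big(1+\int_{\Omega_f}\log(2+|t|)\,dt\Big),$$
and ii) follows.

Now suppose i) fails, and let $(\hat f_n)$ be any sequence of estimators. Starting from $f_0=p_1$, we construct densities $f_k$, increasing integers $n_k$ and positive numbers $a_k$ such that
$$P_{f_k}\{\|\hat f_{n_k}-f_k\|_2\ge2a_k\}\ge1/2,\qquad n_ka_k^2\ge k. \tag{8}$$

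At stage $k$, choose $0<\eta\le2^{-k}$ with $\eta\le2^{-k-2}\min(a_j,1/n_j)$ for all $1\le j<k$. For large $T$ put $\delta=2^{-k}/w(T)$, and consider the densities
$$(1-\eta)f_{k-1}(x)+\eta\,p_\delta(x)(1+\cos\omega x),\qquad\omega\in2\mathbb N\cap[2,T-1].$$
Their pairwise $L_2$ distances all equal $\eta\sqrt{\delta/(3\pi)}$, and we call this number $4a_k$. Their Kullback–Leibler divergences from $(1-\eta)f_{k-1}+\eta p_\delta$ are at most $\eta$, as one sees from the $\chi^2$ divergence.

Take $n_k=\lfloor\log T/(4\eta)\rfloor$. For large $T$, Fano's inequality shows that one of these densities satisfies the first part of (8), and we call it $f_k$. Moreover, $n_ka_k^2\ge c\eta2^{-k}\log T/w(T)$ for an absolute $c>0$. Since i) fails, $T$ can be chosen to make this at least $k$ and to make $n_k>n_{k-1}$.

All the densities involved are bounded by 1, so $f_k-f_{k-1}$ has norm at most $2\eta$ in both $L_1$ and $L_2$. Hence $f_k$ converges to a density $f$ with
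$$\|f-f_k\|_2\le a_k,\qquad n_k\|f-f_k\|_1\le1/2 .$$
Outside $[-1,1]$, stage $k$ adds spectrum of $w$-measure at most $4\delta w(T)=2^{2-k}$, so $f\in\mathcal F_w$. The laws of $n_k$ observations from $f$ and from $f_k$ differ by at most $1/4$ in total variation. Therefore (8) gives $P_f\{\|\hat f_{n_k}-f\|_2\ge a_k\}\ge1/4$. It follows that $n_k\mathrm{MISE}_f(\hat f_{n_k})\ge k/4$ for every $k$, so ii) fails. ∎
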